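# The lifetime of lazy learning in linear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear recurrent network can learn a memory task lazily only if the required timescales lie within its initial spectrum. We ask how long training stays lazy when they do not, and what happens afterwards. We study gradient flow from stable Gaussian weights on any stable target filter with a rational Laplace transform, taking the width to infinity and then the output scale $\gamma$ to zero. If a target eigenvalue lies outside the initial spectrum, the loss follows the kernel prediction $s^{-\alpha+o(1)}$ in training time $s$, with an explicit $\alpha<1$. The weights first move by order one at time $\gamma^{-2/(1-\alpha)+o(1)}$. For every other such target, they stay near initialization for longer than any power of $1/\gamma$. For the leaky integrator we also prove a width-independent gradient inequality. Once a network outperforms the zero filter, its loss is $O(1/(\gamma^2s))$ for as long as its weights remain stable and bounded. If the weights remain stable and within bounded Frobenius distance of initialization, an outlier eigenvalue leaves the bulk and reaches its target at a single critical exponent of training time.

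## I. Introduction

A recurrent neural network (RNN) can hold a memory in a slow eigenmode [1] or pass it along a feedforward chain [2]. Random connectivity supplies only a limited range of timescales, so training must build the others. How long this takes is a basic question about learning in recurrent circuits.

Bordelon, Cotler, Pehlevan, and Zavatone-Veth [3] introduced a tractable setting for this question: a linear RNN trained to filter white noise. For small initial weights they described the growth of an outlier eigenvalue. Related analyses now cover intrinsic noise [4] and low-rank connectivity [5]. For the lazy limit, in which the network is replaced by its neural tangent kernel (NTK) [6–8], they found a sharp threshold. An exponential filter belongs to the kernel's Hilbert space exactly when its eigenvalue lies inside the initial spectral disk. Beyond this threshold the linearized weights grow without bound, and their Supplemental Material estimates the growth rate for readout-only training. That calculation does not determine when the actual network departs from its linearization.

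General results do not settle this either. Boix-Adserà and Littwin [9], improving on Ref. [7], bound the absolute error of the NTK approximation by $O(\gamma s)$. They show that this is tight over all smooth models and ask what happens at later times. In a solvable feedforward model, a mean-field analysis predicts that feature learning changes a kernel exponent $\alpha<1$ to $2\alpha/(1+\alpha)$ after a crossover [10]. For linear systems, Hardt, Ma, and Recht [11] prove convergence of projected gradient descent in a canonical parameterization. Their result does not describe the training of a dense random weight matrix.

Here we determine the exponent of the lifetime of the lazy regime for the full nonlinear flow, for leaky integrators, oscillators, and multi-timescale targets. Beyond the threshold, the NTK predicts the loss with vanishing *relative* error at every power of $1/\gamma$ below this lifetime, which always exceeds $\gamma^{-2}$. For the leaky integrator we then derive an exact identity between the gradient and a Hankel operator. As long as the weights remain stable and bounded, it improves the exponent from $\alpha$ to at least one, however small $\alpha$ is.

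## II. Setup

We use the model of Ref. [3], absorbing a factor $N^{-1/2}$ into each weight. A network of $N$ neurons has parameters $\theta=(W,u,v)$, and its filter is $f=F_\theta/\gamma$, where

$$F_\theta(t)=v^\top e^{(W-I)t}u .$$

For white noise input the population loss is $L=\|f-f_\star\|^2$. With the mean-field learning rates of Ref. [3], training is the flow

$$\frac{d\theta}{ds}=-\nabla\ell,\qquad \ell=\tfrac12\|E\|^2=\tfrac12\gamma^2L,\qquad E=F_\theta-\gamma f_\star . \tag{1}$$

Here $\|\cdot\|$ is the $L^2(0,\infty)$ norm of a function or the operator norm of an operator. We write $|\cdot|$ for the Euclidean norm, which on parameters uses the Frobenius norm $\|W\|_F$. Hats denote Laplace transforms.

The entries of $\theta_0=(W_0,u_0,v_0)$ are independent $\mathcal N(0,\sigma^2/N)$, with $0<\sigma<1$ fixed. A network is *stable* if all eigenvalues of $W$ have real part below one. We follow the flow for as long as it remains stable. Its length up to time $s$ is at most $\sqrt{s\,\ell(0)}$, so it can stop in finite time only by reaching the stability boundary.

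The target $f_\star$ is real and nonzero, and $\hat f_\star$ is a strictly proper rational function. Its poles, counted with multiplicity, are $-c_1,\dots,-c_d$, with $\operatorname{Re}c_j>0$. We call the numbers $1-c_j$ the target eigenvalues. Examples are $e^{-c_\star t}$ and $e^{-c_\star t}\cos(\omega_\star t)$.

The displacement and the lifetime of the lazy regime are

$$D(s)=|\theta_s-\theta_0|,\qquad \tau_\delta=\inf\{s:D(s)\ge\delta\}.$$

Let $J_\theta$ be the derivative of $\theta\mapsto F_\theta$, and put $J_0=J_{\theta_0}$. The initial NTK is $J_0J_0^*$. Started from the zero filter, it predicts the loss

$$L_{\rm lin}(s)=\|e^{-sJ_0J_0^*}f_\star\|^2 .$$

A statement holds *with high probability* if, for each sufficiently small fixed $\gamma$, its probability tends to one as $N\to\infty$.

## III. Leaving the lazy regime

### A. An exponent for each target

Put $\nu=\sqrt{1-\sigma^2}$ and $\kappa=\sigma/(1+\nu)$. Expanding squares shows that

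$$\left|\frac{z-\nu}{z+\nu}\right|\le\kappa\quad\Longleftrightarrow\quad|z-1|\le\sigma . \tag{2}$$

Define

$$r=\max_j\left|\frac{c_j-\nu}{c_j+\nu}\right|,\qquad \alpha=\frac{\log r}{\log\kappa},\qquad 
\beta_c=\begin{cases}2/(1-\alpha),&\alpha<1,\\ \infty,&\alpha\ge1,\end{cases} \tag{3}$$

with $\alpha=\infty$ if $r=0$. By (2), $\alpha<1$ exactly when some target eigenvalue has modulus greater than $\sigma$.

For a single exponential and readout-only training, the estimate in the Supplemental Material of Ref. [3] amounts to a displacement of order $\gamma s^{(1-\alpha)/2}$. This suggests a transition at $s=\gamma^{-\beta_c}$. The nonlinear flow could nevertheless leave the lazy regime earlier. The modes learned at time $s$ have kernel eigenvalues of order $1/s$, far below the available operator-norm bounds on the change in the kernel. It could also stall and leave later. We show that neither happens at the level of exponents.

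### B. The lifetime

**Theorem 1.** *Fix $\sigma\in(0,1)$ and a target as in Section II. There is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, $\beta>0$, and $\eta>0$, the following hold with high probability at $s=\gamma^{-\beta}$.*

*(a) If $\beta<\beta_c$, then $\tau_\delta>s$. In fact, $D$ is bounded on $[0,s]$ by a positive power of $\gamma$, and $W_s$ has spectral radius at most $\sigma+\eta$.*

*(b) If $\alpha<1$ and $\beta<\beta_c$, then*

$$\left|\frac{L(s)}{L_{\rm lin}(s)}-1\right|\le\eta,\qquad s^{-\eta}\le\frac{L(s)}{s^{-\alpha}}\le s^{\eta},\qquad s^{-\eta}\le\frac{D(s)}{\gamma s^{(1-\alpha)/2}}\le s^{\eta}.$$

*(c) If $\alpha<1$ and $\beta>\beta_c$, then $\tau_\delta<s$.*

The theorem makes no assumption about the trajectory. It shows that the threshold of Ref. [3] separates polynomial from superpolynomial lifetimes.

For example, at $\sigma=0.5$ an integrator with $c_\star=0.2$ has $\alpha\approx0.357$ and $\beta_c\approx3.11$. An oscillator with $(c_\star,\omega_\star)=(0.1,1)$ has $\alpha\approx0.075$ and $\beta_c\approx2.16$. For an integrator, $\beta_c$ diverges as the target approaches the disk and tends to $2$ as $c_\star\downarrow0$.

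We prove (a) and (b) in Appendix C. The main point is that a small change of weights perturbs each relevant feature by a small fraction *of that feature's own size*. We prove (c) in Appendix D. In a fixed neighborhood of initialization, $\ell$ must fall at least as fast as $1/s$. Analytic continuation shows that it cannot fall below $\gamma^{\beta_c+o(1)}$ there, so the flow must leave.

## IV. Learning a leaky integrator beyond the lazy regime

We now take $f_\star(t)=e^{-c_\star t}$. After the weights have moved by order one, the initial reservoir no longer controls the dynamics. We therefore need an estimate that holds for arbitrary connectivity.

### A. A gradient inequality

**Theorem 2.** *Let $N\ge1$, $\gamma>0$, and $0<\eta<1$. Suppose that $\theta$ is stable and*

$$\|W\|+1+c_\star\le M,\qquad |v|\le M,\qquad L\le(1-\eta)^2\|f_\star\|^2 .$$

*Then*

$$|\nabla\ell|\ \ge\ \frac{2\eta c_\star}{\sqrt5\,M^2}\,\ell . \tag{4}$$

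*If a gradient flow starts at such a point, and remains stable and within the two norm bounds on $[0,s]$, then*

$$L(s)\le\frac{5M^4}{2\eta^2c_\star^2\,\gamma^2s}. \tag{5}$$

The constants do not involve the width, the distance to instability, or the conditioning of the eigenvectors. The network need not be controllable or observable.

*Proof.* Write $p=c_\star$ and $A=W-I$. The gradients with respect to $v$ and $W$ are

$$g_v=\int_0^\infty E(t)e^{At}u\,dt,\qquad X:=(\nabla_W\ell)^\top=\int_0^\infty\!\!\int_0^\infty E(t+t')\,e^{At}uv^\top e^{At'}\,dt\,dt' .$$

The operator $\partial_t+p$ annihilates the target. Hence

$$h:=E'+pE=F_\theta'+pF_\theta=v^\top e^{At}(A+p)u$$

can be expressed through either the error or the network. We use both expressions.

Let $\Gamma$ be the Hankel operator on $L^2(0,\infty)$ with kernel $h(t+t')$. Define

$$\mathcal C\phi=\int_0^\infty e^{At}u\,\phi(t)\,dt,\qquad(\mathcal Ox)(t)=v^\top e^{At}x .$$

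The network expression for $h$ gives $\Gamma=\mathcal O(A+p)\mathcal C$. The error expression, integrated by parts in $t'$, gives

$$\mathcal C\Gamma\mathcal O=X(p-A)-g_vv^\top .$$

Exchanging the order of two factors preserves nonzero eigenvalues, as in the usual cross-Gramian argument [12]. Thus $\Gamma^2=[\Gamma\mathcal O(A+p)]\,\mathcal C$ has the same nonzero eigenvalues as the matrix

$$\big[X(p-A)-g_vv^\top\big](A+p). \tag{6}$$

Since $\Gamma$ is symmetric and has finite rank, $\|\Gamma\|^2$ is the spectral radius of (6). Therefore

$$\|\Gamma\|^2\le M^2\big(\|X\|+|g_v|\big). \tag{7}$$

Next let $F^\perp$ be the component of $F_\theta$ orthogonal to $f_\star$. Then $\hat F^\perp(p)=0$, and $(z+p)\hat F^\perp(z)$ differs from $\hat h(z)$ by a constant. This gives the first formula below, and direct integration gives the second:

$$\hat F^\perp(z)=\frac{\hat h(z)-\hat h(p)}{p+z},\qquad \widehat{\Gamma f_\star}(z)=\frac{\hat h(z)-\hat h(p)}{p-z}.$$

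These have equal moduli on the imaginary axis. By Plancherel's theorem,

$$\|F^\perp\|^2=\|\Gamma f_\star\|^2\le\frac{\|\Gamma\|^2}{2p}. \tag{8}$$

It remains to control the error along the target. Let $F_\parallel$ and $E_\parallel$ be the coefficients of $F_\theta$ and $E$ along $f_\star/\|f_\star\|$. The loss assumption gives $|E_\parallel|\le(1-\eta)\gamma\|f_\star\|$, and so $F_\parallel\ge\eta|E_\parallel|$. We also have

$$v^\top g_v=\langle E,F_\theta\rangle=E_\parallel F_\parallel+\|F^\perp\|^2 .$$

Hence $\eta E_\parallel^2\le M|g_v|+\|F^\perp\|^2$. Using $2\ell=E_\parallel^2+\|F^\perp\|^2$, together with (7), (8), and $p\le M$, we find

$$2\eta\ell\le M|g_v|+2\|F^\perp\|^2\le\frac{M^2}{p}\big(\|X\|+2|g_v|\big)\le\frac{\sqrt5M^2}{p}|\nabla\ell| .$$

This is (4). Along the flow the loss decreases, so the loss assumption persists. Integrating $\frac{d}{ds}(1/\ell)=|\nabla\ell|^2/\ell^2$ gives (5). ∎

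The proof also shows that every stable critical point has $f=f_\star$ or $f=0$. In this sense (4) is a quantitative counterpart, for first-order targets, of classical unimodality results for identification from white noise [13].

The power of $\ell$ in (4) is optimal. Suppose that $|\nabla\ell|\ge C^{-1}\ell^{1-\epsilon}$ held under the same hypotheses, with $0<\epsilon<1/2$ and $C$ independent of $N$ and $\gamma$. This would give $\ell=O(s^{-1/(1-2\epsilon)})$. For a target outside the disk, Theorem 1(b) gives $\ell=s^{-\alpha-2/\beta+o(1)}$, and $\alpha+2/\beta\to1$ as $\beta\uparrow\beta_c$, a contradiction.

### B. Arrival of the outlier

The curves $s^{-\alpha}$ and $1/(\gamma^2s)$ cross at $s=\gamma^{-\beta_c}$. Beyond this time, the loss in (5) is too small to be achieved by a bounded change of weights unless the network acquires the target eigenvalue.

**Theorem 3.** *Let $f_\star=e^{-c_\star t}$ with $|1-c_\star|>\sigma$, and let $s=\gamma^{-\beta}$ with $\beta>\beta_c$. There are constants $b,C>0$ such that the following holds with high probability for all $1\le M\le b\sqrt{\log(1/\gamma)}$. If the flow remains stable and satisfies $D\le M$ on $[0,s]$, then*

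$$L(s)\le\frac{CM^4}{\gamma^2s},\qquad \operatorname{dist}\big(1-c_\star,\ \operatorname{spec}W_s\big)\le C\gamma^{\,b/M^2}.$$

We prove this in Appendix E. Below $\beta_c$ there is no outlier, by Theorem 1(a). At any exponent above $\beta_c$, a stable trajectory with bounded displacement already has an outlier polynomially close to its target. On the scale $\log s/\log(1/\gamma)$, its spectrum therefore changes discontinuously.

## V. Discussion

The position of the target poles relative to the initial spectral disk determines how long a wide linear RNN remains lazy. Beyond the threshold, one exponent $\alpha$ fixes the early learning curve, the growth of the displacement, and the exit time. For the leaky integrator, stable bounded trajectories subsequently learn with exponent at least one. This exceeds the value $2\alpha/(1+\alpha)$ predicted for the feedforward model of Ref. [10].

Our description of the later phase is conditional. Theorem 3 says that by time $\gamma^{-\beta}$, for any $\beta>\beta_c$, one of three things has happened: the network has acquired an eigenvalue near the target, it has reached the stability boundary, or it has moved farther than $M$. We have not excluded the last two possibilities. Finite-time boundary collisions do occur in related policy-gradient flows [14].

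Large displacement also has a plausible mechanism. The chains constructed in Ref. [3] reach a loss polynomial in $\gamma$ with order $\log(1/\gamma)$ links. With links of order one, their recurrent weights have Frobenius norm of order $\sqrt{\log(1/\gamma)}$, the scale at which Theorem 3 stops. Whether gradient flow ever builds such a chain on leaving the lazy regime remains open.

Finally, we have determined exponents, with the width taken to infinity first. We have not resolved subpolynomial corrections to the lifetime, or shown that it is infinite for targets inside the disk.

## Appendix A: Features near initialization

In the appendices, $C$ may depend on $\sigma$, the target, $\beta$, and an auxiliary parameter $\epsilon\in(0,1)$. It never depends on $N$, $\gamma$, $M$, or training time. We assume $\gamma\le1$ and put $\kappa_\epsilon=\kappa^{1-\epsilon}$.

We use the orthonormal Laguerre basis of $L^2(0,\infty)$,

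$$\phi_k(t)=\sqrt{2\nu}\,e^{-\nu t}L_k(2\nu t),\qquad \hat\phi_k(z)=\sqrt{2\nu}\,\frac{(z-\nu)^k}{(z+\nu)^{k+1}},$$

and write $g_k=\langle g,\phi_k\rangle$. The features are $x_k(\theta)=\hat\phi_k(I-W)u$. The coefficients of $F_\theta$ are then $F_k(\theta)=v^\top x_k(\theta)$.

We need three known facts. The first is the bound of Bai and Yin [15]: for each fixed $m$, $\|W_0^m\|\le(m+1)\sigma^m+o(1)$ in probability. The other two are in the Supplemental Material of Ref. [3]. For fixed $j,k$,

$$(W_0^ju_0)^\top(W_0^ku_0)\to\sigma^{2k+2}\delta_{jk}\quad\text{in probability}, \tag{A1}$$

and the Hardy–Hille formula gives

$$e^{-t-t'}\sum_{m\ge0}\frac{\sigma^{2m+2}(tt')^m}{(m!)^2}=(1-\nu)\sum_{k\ge0}\kappa^{2k}\phi_k(t)\phi_k(t'). \tag{A2}$$

Given $\rho>\sigma$, choose $m$ with $(m+1)\sigma^m<\rho^m/2$. With probability tending to one, $\|W\|\le3$ and $\|W^m\|\le\rho^m$ throughout a ball around $W_0$ whose radius is independent of $N$. In this ball, submultiplicativity and the Neumann series give

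$$\|W^j\|\le C_\rho\rho^j\quad(j\ge0),\qquad \|(\lambda-W)^{-1}\|\le\frac{C_\rho}{|\lambda|-\rho}\quad(|\lambda|>\rho). \tag{A3}$$

**Lemma 1.** *With probability tending to one, there is a ball around $\theta_0$, with radius depending only on $\sigma$ and $\epsilon$, in which every network is stable. In this ball, $x_k$, $F_k$, and their first two derivatives in $\theta$ have norm at most $C\kappa_\epsilon^k$ for all $k$. Moreover, in probability,*

$$x_j(\theta_0)^\top x_k(\theta_0)\to(1-\nu)\kappa^{2k}\delta_{jk},\qquad \sup_k\kappa_\epsilon^{-k}|F_k(\theta_0)|\to0 .$$

*Proof.* By (2), the circle $|z-\nu|=\kappa_\epsilon|z+\nu|$ surrounds the disk $|z-1|\le\sigma$ at positive distance. On this circle $|\hat\phi_k|\le C\kappa_\epsilon^k$. By (A3), with $\rho<1$ close to $\sigma$, the resolvent of $I-W$ and its first two derivatives are bounded there. Cauchy's formula for $\hat\phi_k(I-W)$ gives the bounds.

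The first limit follows from (A1) and (A2), with (A3) supplying domination. Each $F_k(\theta_0)$ tends to zero because $v_0$ is independent of $x_k(\theta_0)$ and has covariance $\sigma^2I/N$. The bound with $\epsilon/2$ in place of $\epsilon$ makes the second limit uniform in $k$. ∎

We may therefore assume that $|F_k(\theta_0)|\le\gamma^2\kappa_{\epsilon/2}^k$ for all $k$. In particular, the initial error has norm at most $C\gamma$.

The next lemma bounds a weighted norm of the error by the gradient. Define

$$[g]=\sum_k\kappa_\epsilon^k|g_k| .$$

**Lemma 2.** *There is a constant $C$ such that, for each fixed $S>1$, with probability tending to one,*

$$[g]\le CS^\epsilon|J_\theta^*g|+CS^{2\epsilon-1}\|g\|$$

*for all $g\in L^2$ and all $\theta$ with $|\theta-\theta_0|\le S^{-\epsilon}/C$.*

*Proof.* Let $n=\lceil\log S/\log(1/\kappa)\rceil$, so that $(\kappa_\epsilon/\kappa)^n\le CS^\epsilon$ and $\kappa_\epsilon^n\le S^{\epsilon-1}$. Consider the matrix with columns $\kappa^{-k}x_k(\theta)$ for $k<n$. At $\theta_0$, its singular values tend to $\sqrt{1-\nu}$. By Lemma 1, moving to $\theta$ changes the matrix by at most $CS^\epsilon|\theta-\theta_0|$ in norm. Its least singular value is therefore at least $\frac12\sqrt{1-\nu}$ in the stated ball.

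By the Cauchy–Schwarz inequality,

$$\sum_{k<n}\kappa_\epsilon^k|g_k|\le CS^\epsilon\Big(\sum_{k<n}\kappa^{2k}g_k^2\Big)^{1/2}\le CS^\epsilon\Big|\sum_{k<n}g_kx_k(\theta)\Big| .$$

The full sum $\sum_kg_kx_k(\theta)$ is the readout component of $J_\theta^*g$. The terms with $k\ge n$ contribute at most $CS^{\epsilon-1}\|g\|$ to that sum, and also to $[g]$. ∎

## Appendix B: Bounds from analytic continuation

For $g\in L^2$, define the generating function

$$\tilde g(w)=\sum_kg_kw^k=\frac{z+\nu}{\sqrt{2\nu}}\,\hat g(z),\qquad w=\frac{z-\nu}{z+\nu}.$$

The function $\tilde f_\star$ is rational, and is analytic for $|w|<\kappa^{-\alpha}$.

In the rest of this appendix, assume $\alpha+\epsilon<1$. Choose a pole $-c_j$ attaining the maximum in (3), and let $w_\star$ be its image. Then $w_\star$ is a pole of $\tilde f_\star$ with modulus $\kappa^{-\alpha}$. It lies inside the disk $\Omega=\{|w|\le1/\kappa_\epsilon\}$.

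**Lemma 3.** *Suppose that $\Phi$ and $\Phi\tilde g$ extend analytically to $\Omega$, with $|\Phi|\le B$ and $|\Phi\tilde g|\le BH$ there. Then*

$$\gamma|\Phi(w_\star)|\le CB\,\|g-\gamma f_\star\|^{1-\alpha-\epsilon}(H+\gamma)^{\alpha+\epsilon}.$$

*Proof.* Write $\tilde f_\star=P_1/P_2$ with coprime polynomials. The function $P_2\Phi\,(\tilde g-\gamma\tilde f_\star)$ is analytic on $\Omega$. Its value at $w_\star$ is $-\gamma\Phi(w_\star)P_1(w_\star)$, and $P_1(w_\star)\ne0$.

On $|w|=\kappa^\epsilon$, this function is bounded by $CB\|g-\gamma f_\star\|$, by the Cauchy–Schwarz inequality. On $|w|=\kappa^{\epsilon-1}$, it is bounded by $CB(H+\gamma)$. Hadamard's three-circle theorem gives the claim. ∎

Outliers of $W$ create poles of $\tilde F_\theta$ in $\Omega$. We remove them with the regularized determinant $\det_2(I-T)=e^{\operatorname{tr}T}\det(I-T)$. It satisfies the dimension-free bounds [16]

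$$|\det\nolimits_2(I-T)|\le e^{\|T\|_F^2/2},\qquad \|\det\nolimits_2(I-T)\,(I-T)^{-1}\|\le e^{(1+\|T\|_F^2)/2}. \tag{B1}$$

The second is Carleman's inequality. The product in it extends to an entire function of $T$. Set

$$G_0(z)=(z+1-W_0)^{-1},\qquad T=G_0(z)(W-W_0),\qquad \Phi_\theta(w)=\det\nolimits_2(I-T).$$

**Lemma 4.** *With probability tending to one, the following holds for every $M\ge1$ and every stable $\theta$ with $|\theta-\theta_0|\le M$. The function $\Phi_\theta$ is analytic and bounded by $e^{CM^2}$ on $\Omega$, and $\Phi_\theta(1)=1$. It vanishes exactly where $z+1$ is an eigenvalue of $W$. Moreover,*

$$\gamma|\Phi_\theta(w_\star)|\le e^{CM^2}\|E\|^{1-\alpha-\epsilon}. \tag{B2}$$

*Proof.* By (2), the points $z$ corresponding to $\Omega$ stay a positive distance from the disk $|z+1|\le\sigma$. Thus (A3) gives $\|G_0(z)\|\le C/(1+|z|)$. Both $T$ and $(z+\nu)G_0(z)$ are analytic in $w$, including at $w=1$, where $z=\infty$ and $T=0$. Also $\|T\|_F\le CM$.

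The factorization $z+1-W=G_0(z)^{-1}(I-T)$ identifies the zeros of $\Phi_\theta$. It also gives

$$\tilde F_\theta=\frac{z+\nu}{\sqrt{2\nu}}\,v^\top(I-T)^{-1}G_0(z)u .$$

By (B1), both $\Phi_\theta$ and $\Phi_\theta\tilde F_\theta$ are bounded by $e^{CM^2}$ on $\Omega$. Apply Lemma 3 with $H=1$. ∎

## Appendix C: Dynamics before the transition

Here we prove Theorem 1(a) and (b). Let $s=\gamma^{-\beta}$ with $\beta<\beta_c$, and put

$$S=2s,\qquad\alpha_1=\min(\alpha,1)-\epsilon,\qquad R=\gamma S^{(1-\alpha_1)/2},\qquad b=\tfrac15(1-\beta/\beta_c).$$

We take $\epsilon$, and then $\gamma$, small enough that $\alpha_1>0$, $R\le\gamma^{4b}$, and $S^{4\epsilon}\le\gamma^{-b}$. Note that $\gamma\le R$. All integrals in this appendix are over training time.

For any gradient flow of a nonnegative loss, the Cauchy–Schwarz inequality with weight $1+s'$, followed by integration by parts, bounds the length of the path:

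$$\int_0^{s_1}\sqrt{-\dot\ell}\ ds'\le\sqrt{\log(1+s_1)}\,\Big(\ell(0)+\int_0^{s_1}\ell\,ds'\Big)^{1/2}. \tag{C1}$$

### 1. The linearized flow

Let $\bar\vartheta$ solve $\dot{\bar\vartheta}=-J_0^*\bar E$ with $\bar\vartheta(0)=0$, where $\bar E=J_0\bar\vartheta-\gamma f_\star$. Then $\|\bar E\|^2=\gamma^2L_{\rm lin}$. For any fixed $\xi$,

$$\frac{d}{ds}|\bar\vartheta-\xi|^2\le-\|\bar E\|^2+\|J_0\xi-\gamma f_\star\|^2 .$$

Let $m=\lceil\log S/(2\log(1/\kappa))\rceil$, and take $\xi$ to be the readout displacement

$$\gamma\sum_{k<m}\frac{f_{\star,k}\,x_k(\theta_0)}{(1-\nu)\kappa^{2k}} .$$

By Lemma 1, $J_0\xi\to\gamma\sum_{k<m}f_{\star,k}\phi_k$ in $L^2$ as $N\to\infty$. Cauchy's estimate gives $|f_{\star,k}|\le C\kappa^{\alpha_1k}$. Hence, with high probability, both $|\xi|^2$ and $S\|J_0\xi-\gamma f_\star\|^2$ are at most $CR^2$. It follows that

$$\int_0^S\|\bar E\|^2\le CR^2 . \tag{C2}$$

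By (C1), the linearized path has length at most $CR\sqrt{\log S}$. For small $\gamma$, this is less than $D_*:=S^\epsilon R$.

### 2. Comparison with the nonlinear flow

Stop the nonlinear flow at the first time $s_1$ at which its length equals $D_*$, or at $s_1=S$ if this has not happened. Lemmas 1 and 2 apply on $[0,s_1]$, since $S^\epsilon D_*\to0$ as $\gamma\to0$.

Write $\vartheta=\theta-\theta_0$, $\zeta=\vartheta-\bar\vartheta$, and $Q=F_\theta-J_0\vartheta$. Since $J_0\zeta=E-\bar E-Q$,

$$\frac12\frac{d}{ds}|\zeta|^2=-\|E-\bar E\|^2+\langle Q,E-\bar E\rangle-\langle(J_\theta-J_0)\zeta,E\rangle .$$

By Lemma 1, the $k$th coefficients of $Q$ and $(J_\theta-J_0)\zeta$ are at most $CD_*^2\kappa_\epsilon^k$ in modulus. The last two terms are therefore bounded by $CD_*^2([E]+[\bar E])$.

The speeds of the two flows are $|J_\theta^*E|$ and $|J_0^*\bar E|$, and both errors have norm at most $C\gamma$. Lemma 2 thus gives

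$$\int_0^{s_1}\big([E]+[\bar E]\big)\le CS^\epsilon D_*+CS^{2\epsilon}\gamma\le CS^{2\epsilon}R .$$

Integrating the identity for $|\zeta|^2$ from $\zeta(0)=0$, we obtain

$$\int_0^{s_1}\|E-\bar E\|^2\le CS^{4\epsilon}R^3 . \tag{C3}$$

Together with (C2), this gives $\int_0^{s_1}\|E\|^2\le CR^2$. By (C1), the nonlinear path has length at most $CR\sqrt{\log S}<D_*$. Hence $s_1=S$, and $D\le D_*\le\gamma^{3b}$ on $[0,S]$. The bound on the spectral radius follows from (A3). This proves (a).

### 3. Matching bounds and relative error

Now assume $\alpha<1$, and take $\epsilon<\frac12\min(\alpha,1-\alpha)$. Write $e=\|E\|$ and $\bar e=\|\bar E\|$. Both are nonincreasing, so the integral bounds above give

$$e(s),\ \bar e(s)\le C\gamma S^{-(\alpha-\epsilon)/2}.$$

By Lemma 1 with $\epsilon/2$, the generating functions of $J_0\bar\vartheta$ and $F_\theta$ are bounded on $\Omega$ by $CD_*$ and $C(D+\gamma)$, respectively. Lemma 3 with $\Phi=1$ yields

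$$\gamma\le C\,\bar e(S)^{1-\alpha-\epsilon}D_*^{\alpha+\epsilon},\qquad \gamma\le C\,e(s)^{1-\alpha-\epsilon}\big(D(s)+\gamma\big)^{\alpha+\epsilon}.$$

Consequently, for small $\epsilon$ and $\gamma$,

$$\bar e(S)\ge\gamma S^{-\alpha/2-O(\epsilon)},\qquad D(s)\ge\gamma S^{(1-\alpha)/2-O(\epsilon)}, \tag{C4}$$

where the constants in $O(\epsilon)$ depend only on $\alpha$. These match the upper bounds and give the stated exponents for $L_{\rm lin}$ and $D$.

It remains to show that $e(s)/\bar e(s)\to1$. For sufficiently small $\epsilon$, (C3) and (C4) give

$$\int_0^S(e-\bar e)^2\le RS^{O(\epsilon)}\,S\,\bar e(S)^2\le\gamma^{3b}S\,\bar e(S)^2 .$$

Each of the intervals $[s-\gamma^bS,s]$ and $[s,s+\gamma^bS]$ therefore contains a point at which $|e-\bar e|\le\gamma^b\bar e(S)$.

By the spectral theorem, $\bar e^2$ is a positive mixture of nonincreasing exponentials, so $\bar e$ is log-convex. For $s'\in[S/4,S]$, this implies

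$$|(\log\bar e)'(s')|\le\frac1{s'}\log\frac{\bar e(0)}{\bar e(s')}\le\frac{C\log S}{S}.$$

Thus $\bar e$ changes by a factor $1+O(\gamma^b\log S)$ across the two intervals. Since $e$ is monotone, $e(s)$ lies between its values at the two selected points. Hence $e(s)/\bar e(s)=1+O(\gamma^b\log S)$. Choosing $\epsilon$ small in terms of $\eta$ proves (b). ∎

## Appendix D: Exit from the lazy regime

We first prove a local gradient inequality for general targets. We find a change of weights that multiplies $\hat E$ by a function with positive real part. Positivity of this kind also underlies the analysis of Hardt, Ma, and Recht [11]. Here the random reservoir supplies the multiplier.

**Lemma 5.** *There are constants $\delta_0,C>0$ such that, with probability tending to one, $\ell\le C|\nabla\ell|$ whenever $|\theta-\theta_0|\le\delta_0$.*

*Proof.* Let $a(z)=\prod_j(z+c_j)$. The map $z\mapsto1/(z+1)$ sends the closed right half-plane, including infinity, onto the closed disk with center and radius $1/2$. The function $(z+1)^d/a(z)$ is analytic on that disk in the new variable. Truncating its Taylor series about $1/2$ gives a finitely supported real sequence $(q_j)$, with $q_j=0$ for $j\le d-2$, such that

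$$\Big|a(z)\sum_jq_j(z+1)^{-j-1}-1\Big|\le\tfrac14\qquad(z\in i\mathbb R).$$

For $n$ beyond the support of this sequence, let $y$ be the least-norm solution of

$$y^\top W^ju=q_j,\qquad0\le j\le n .$$

By (A1), if $\delta_0$ is small enough in terms of $n$, the Gram matrix of these $W^ju$ is at least $\frac12\operatorname{diag}(\sigma^{2j+2})$. Thus $|y|^2\le2\sum_jq_j^2\sigma^{-2j-2}$, a bound independent of $n$.

Put $A=W-I$, $G(z)=(z-A)^{-1}$, and

$$\psi(z)=y^\top G(z)u=\sum_{j\ge0}\frac{y^\top W^ju}{(z+1)^{j+1}} .$$

By (A3) with a fixed $\rho<1$, the terms with $j>n$ contribute at most $C\rho^n$ to $a\psi$ on the imaginary axis. Fix $n$ so that this is at most $1/4$, and then fix $\delta_0$. We obtain $\operatorname{Re}(a\psi)\ge1/2$ on that axis.

Since $(a(z)-a(A))G(z)$ and $a\hat f_\star$ are polynomials in $z$ of degree less than $d$,

$$a(z)\hat E(z)=v^\top G(z)a(A)u+P(z),$$

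where $P$ is a real polynomial of degree less than $d$ with bounded coefficients. Because $y^\top A^ju=0$ for $j\le d-2$, we also have $P(z)\psi(z)=y^\top P(A)G(z)u$.

Consider the direction $\xi$ with components

$$\delta W=a(A)u\,y^\top,\qquad\delta u=0,\qquad\delta v=P(A)^\top y .$$

It satisfies $|\xi|\le C$, and the last two identities give

$$\widehat{J_\theta\xi}=v^\top G\,\delta W\,Gu+\delta v^\top Gu=a\psi\hat E .$$

By Plancherel's theorem,

$$\langle\nabla\ell,\xi\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}(a\psi)(i\omega)\,|\hat E(i\omega)|^2\,d\omega\ge\ell .\qquad∎$$

*Proof of Theorem 1(c).* Decrease $\delta_0\le1$ so that the closed ball of radius $\delta_0$ consists of stable networks, and so that $\|T\|_F\le1/2$ at $w_\star$ throughout it. By (A3), this choice depends only on $\sigma$ and the target.

For $|\mu|\le1/2$ we have $|\log(1-\mu)+\mu|\le|\mu|^2$. The squared moduli of the eigenvalues of $T$ sum to at most $\|T\|_F^2$. Hence $|\Phi_\theta(w_\star)|\ge e^{-1/4}$ in the ball.

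Suppose that $\tau_\delta\ge s$. Lemma 5 gives $\frac{d}{ds}(1/\ell)\ge C^{-2}$, so $\|E\|^2\le C/s$ at time $s$. By (B2) with $M=1$,

$$\gamma\le Cs^{-(1-\alpha-\epsilon)/2}=C\gamma^{\beta(1-\alpha-\epsilon)/2}.$$

Since $\beta>\beta_c$, we can choose $\epsilon$ so that the last exponent exceeds one. This is a contradiction for small $\gamma$. ∎

## Appendix E: Locating the outlier

Here we prove Theorem 3. By Theorem 1(b), $L\le\frac14\|f_\star\|^2$ at time $1/\gamma$, which is at most $s/2$. Apply Theorem 2 from that time, with $\eta=1/2$ and norm bound $CM$. This gives $\ell(s)\le CM^4/s$, which is the first claim.

Choose $\epsilon$ so that $b_1=\beta(1-\alpha-\epsilon)/2-1$ is positive. For $\Phi=\Phi_{\theta_s}$, Lemma 4 gives

$$\Phi(1)=1,\qquad\sup_\Omega|\Phi|\le B:=e^{CM^2},\qquad|\Phi(w_\star)|\le e^{CM^2}\gamma^{b_1}.$$

Fix $\rho_1$ with $|w_\star|<\rho_1<1/\kappa_\epsilon$. Apply Jensen's formula after a Möbius map of $\Omega$ that takes $1$ to its center. This shows that $\Phi$ has at most $CM^2$ zeros in $|w|<\rho_1$.

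Let $\mathcal B$ be the Blaschke product of the disk $|w|<\rho_1$ with these zeros. Then $\log(B/|\Phi/\mathcal B|)$ is a nonnegative harmonic function on that disk, and its value at $w=1$ is at most $\log B$. Harnack's inequality gives

$$|\Phi(w_\star)|\ge e^{-CM^2}|\mathcal B(w_\star)| .$$

Let $\Delta$ be the smaller of $1$ and the distance from $w_\star$ to these zeros. Each factor of $\mathcal B$ has modulus at least $\Delta/(2\rho_1)$ at $w_\star$. Therefore

$$\Big(\frac{\Delta}{2\rho_1}\Big)^{CM^2}\le e^{CM^2}\gamma^{b_1},\qquad\text{so that}\qquad \Delta\le C\gamma^{b_1/(CM^2)}.$$

If $M\le b\sqrt{\log(1/\gamma)}$ with $b$ small enough, then $\Delta<\frac12\min(1,|w_\star-1|)$. In particular, $\Phi$ has a zero at distance $\Delta$ from $w_\star$. The map $w\mapsto z+1$ is Lipschitz in this neighborhood. It sends $w_\star$ to $1-c_\star$, and it sends the zero to an eigenvalue of $W_s$. Decreasing $b$ if necessary gives the second claim. ∎
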